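# The Complexity of Extensionality for Higher-Order Logic Programs under the Ground Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

In (Rondogiannis and Symeonidou 2017) it was shown that the well-founded model of the ground instantiation of a higher-order logic program may fail to be extensional, and that stratification rules out this failure. In this paper we determine how far that criterion can be improved. For function-free programs we show that extensionality is decidable, and that it is $k$-EXPTIME-complete at every order $k\geq 3$. With function symbols it is $\Pi^0_2$-complete relative to Kleene's $\mathcal O$, already at order three. It thus lies two Turing jumps above the evaluation of the model itself. The same question about a single predicate of order $k\geq 3$ is $\Pi^0_{k-1}$-complete relative to $\mathcal O$, so from order four on it is harder than the question about a whole program. Finally, no class of extensional programs that is recursively enumerable in $\mathcal O$ contains an equivalent of every extensional program, even if auxiliary predicates (but no new individuals) are allowed.

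## 1 Introduction

Bezem (1999) gave meaning to a higher-order logic program by treating its ground instantiation as an infinite propositional program. For positive programs he proved that the resulting model is *extensional*: no predicate distinguishes two arguments that denote the same relation. With negation, this property survives under the infinite-valued semantics but not under stable models (Rondogiannis and Symeonidou 2018). For the well-founded semantics, Rondogiannis and Symeonidou (2017) exhibited a non-extensional program and proved that all stratified programs are extensional.

Subsequent work has mostly interpreted predicates directly as functions, which makes every model extensional by construction (Charalambidis et al. 2018; Bogaerts et al. 2024; Charalambidis et al. 2026). The complexity of query evaluation in that setting is studied in (Charalambidis et al. 2019, 2025). For the ground well-founded semantics, stratification is to our knowledge still the most general published criterion, and the problem of recognizing the extensional programs has not been classified.

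In this paper we ask whether stratification can be replaced by an exact criterion. The closest earlier results concern first-order programs. There, truth in the well-founded model and local stratification are both $\Pi^1_1$-complete (Schlipf 1995; Cholak and Blair 1994), and further questions about that model are classified in (Cenzer and Remmel 2012). Extensionality turns out to be strictly harder than every $\Pi^1_1$ problem. Write $\Pi^0_n(\mathcal O)$ for the arithmetical classes relativized to Kleene's $\Pi^1_1$-complete set $\mathcal O$. Our contributions are the following:

- We prove that the set of extensional programs is $\Pi^0_2(\mathcal O)$-complete. The lower bound holds at order three, and higher orders add nothing.
- We prove that extensionality of a single predicate of order $k\geq3$ is $\Pi^0_{k-1}(\mathcal O)$-complete. Here every order adds a quantifier alternation.
- For function-free programs we give an exact, decidable criterion, although their ground instantiations may still be infinite. At order $k\geq3$ the problem is $k$-EXPTIME-complete.
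- With function symbols, we prove that no decidable class of extensional programs can express all extensional programs over the same individuals. The same holds for classes that are recursively enumerable in $\mathcal O$.

Section 2 explains the lower bounds informally, and Section 3 fixes the language. Section 4 gives two preparatory lemmas. Sections 5 and 6 treat programs with and without function symbols, and Section 7 discusses syntactic criteria. Proofs are deferred to the appendices.

## 2 An Intuitive Overview of the Lower Bounds

Our starting point is the counterexample of Rondogiannis and Symeonidou (2017):

```
s Q ← Q (s Q)
p R ← R
q R ← ∼(w R)
w R ← ∼R
```

Both `p` and `q` denote the identity on truth values. However, `s p` is false, being caught in a positive loop, while `s q` is undefined.

This example can be turned into a switch. Give `p` and `q` a further argument $n$, on which they are allowed to disagree. If they disagree on some $n$, then `s` is entitled to separate them. With one such pair for each individual $y$, the program is extensional exactly when *for every $y$ there is an $n$* at which the pair disagrees. A disagreement between "true" and "undefined" can express that one $\Pi^1_1$ statement holds and another fails. This suffices to verify a computation with oracle $\mathcal O$.

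Switches can also be stacked. A non-extensional predicate is not extensionally equal to anything, not even to itself. It therefore imposes no obligation on the predicates that receive it as an argument. In this way a failure at one order can prevent a failure at the next, which yields an alternation of quantifiers. A program that is extensional as a whole has no failures to exploit, and this explains why the question about whole programs is easier.

## 3 The Syntax and Semantics of $\mathcal H$

We use the language $\mathcal H$ of (Rondogiannis and Symeonidou 2017). An *argument type* is either $\iota$ or a *predicate type* $\rho_1\to\cdots\to\rho_m\to o$, where $m\geq0$ and the $\rho_i$ are argument types. Terms of type $\iota$ are ordinary first-order terms. Terms of predicate type are formed from predicate constants and variables by application, and those of type $o$ are *atoms*.

A *clause* has the form $r\,V_1\cdots V_m\leftarrow L_1,\ldots,L_l$. Here $r$ is a predicate constant and the *formal parameters* $V_i$ are distinct variables. Each $L_i$ is an atom, a negated atom ${\sim}A$, or an equality $E\approx E'$ between terms of type $\iota$. A *program* $P$ is a finite set of clauses. Its ground instantiation $\mathrm{Gr}(P)$ results from replacing variables, in all possible ways, by ground terms built from the symbols of $P$.

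The type $\iota$ has *order* 0. The order of $\rho_1\to\cdots\to\rho_m\to o$ is the least positive integer that exceeds the orders of all the $\rho_i$. In particular, $o$ has order 1. The order of a program is the largest order of its predicate constants and variables, so the example above has order three. A program is *function-free* if it has no function symbols other than individual constants. The length of a program includes its types, written in full.

We write $M$ for the well-founded model of $\mathrm{Gr}(P)$. Relations between tuples are understood componentwise.

**Definition 1.** On ground terms of type $\iota$, both $\cong$ and $\doteq$ denote identity. For ground terms $E,E'$ of type $\rho_1\to\cdots\to\rho_m\to o$:

- $E\cong E'$ (*extensional equality*) if $M(E\,\bar A)=M(E'\,\bar A')$ for all ground tuples $\bar A\cong\bar A'$;
- $E\doteq E'$ (*pointwise equality*) if $M(E\,\bar A)=M(E'\,\bar A)$ for all ground tuples $\bar A$.

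A ground term $E$ is *extensional* if $E\cong E$. A program is *extensional* if all its ground terms are.

The relation $\cong$ is that of Bezem, as used by Rondogiannis and Symeonidou. It is symmetric and is preserved by application.

We need a convenient description of $M$. Let $\mathbb B$ be the powerset of $\{\mathsf t,\mathsf f\}$, ordered by inclusion, with $\mathit{true}=\{\mathsf t\}$, $\mathit{false}=\{\mathsf f\}$ and $\mathit{undef}=\emptyset$. The fourth value occurs only in intermediate calculations. Negation $\neg$ exchanges $\mathsf t$ and $\mathsf f$. A conjunction contains $\mathsf t$ if all conjuncts do, and contains $\mathsf f$ if some conjunct does. Functions into $\mathbb B$ are ordered pointwise.

Rename variables so that all clauses for $r$ have the same formal parameters $\bar V$. Let $\mathrm{Bod}(r)$ be the set of bodies obtained from these clauses by replacing all *other* variables by ground terms. Let $\theta$ be a ground substitution for $\bar V$, and let $g,h$ map the atoms occurring in $\mathrm{Bod}(r)$ to $\mathbb B$. For $B\in\mathrm{Bod}(r)$, let $B(g,h)$ be the conjunction of $g(A)$ for its positive atoms $A$, of $\neg h(A)$ for its literals ${\sim}A$, and of the truth values of its equalities under $\theta$. Define $\Phi_{r,\theta}(g,h)\in\mathbb B$ by

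$$
\begin{aligned}
\mathsf f\in\Phi_{r,\theta}(g,h)&\iff \mathsf f\in B(g,h)\text{ for every }B\in\mathrm{Bod}(r),\\
\mathsf t\in\Phi_{r,\theta}(g,h)&\iff \mathsf t\in B(h,h)\text{ for some }B\in\mathrm{Bod}(r).
\end{aligned}
$$

This value is monotone in $g$ and $h$, and it depends on $\theta$ only through the parameters of type $\iota$. For maps $I,J$ from ground atoms to $\mathbb B$, write $I_\theta(A)=I(A\theta)$ and put

$$T(I,J)(r\,\bar V\theta)=\Phi_{r,\theta}(I_\theta,J_\theta).$$

Let $W(J)$ be the greatest fixed point of $I\mapsto T(I,J)$. Then $M$ is the least fixed point of $W$. Indeed, $W(J)$ makes the immediate consequences of $J$ true and the greatest unfounded set false, as in (Van Gelder et al. 1991). Their definition also lets a clause be blocked by a positive atom that is false in $J$. This makes no difference along the iteration, where $J\subseteq W(J)$.

Since bodies are finite, $W(J)$ is reached in $\omega$ steps from the top element $\top$. We therefore have three facts:

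- **(F1)** The stages $M_\alpha=W(M_{<\alpha})$, where $M_{<\alpha}=\bigcup_{\beta<\alpha}M_\beta$, increase and eventually equal $M$. They satisfy $M_\alpha=T(M_\alpha,M_{<\alpha})$.
- **(F2)** We have $M=T(M,M)$, and $I\subseteq T(I,M)$ implies $I\subseteq M$.
- **(F3)** The sequence $N_0=\top$, $N_{n+1}=T(N_n,M)$ decreases, and its intersection is $M$.

The operator $W$ is monotone and arithmetical, uniformly in $P$. Its least fixed point is therefore uniformly $\Pi^1_1$, so $M(A)$ can be computed from $P$ and $A$ with oracle $\mathcal O$. For standard recursion theory we refer to (Rogers 1967). Completeness refers to computable many-one reductions, and to polynomial-time ones in Section 6.

## 4 Extensional Equality and Pointwise Equality

The definition of $\cong$ nests one implication for each order, whereas $\doteq$ needs just one universal quantifier. The next two lemmas show when the simpler relation suffices. The first adapts the substitution argument in the extensionality proofs of Bezem and of Rondogiannis and Symeonidou.

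**Lemma 1.** *In any program, let $A$ be an atom whose variables have order at most one. Let $\theta,\theta'$ be ground substitutions with $\theta(V)\doteq\theta'(V)$ for all these variables. Then $M(A\theta)=M(A\theta')$.*

**Lemma 2.** *In any program $P$, the relations $\cong$ and $\doteq$ coincide on types of order at most two. Moreover, the following are equivalent:*

1. *$P$ is extensional;*
2. *every predicate constant of $P$ is extensional;*
3. *$M(r\,\bar E)=M(r\,\bar E')$ for every predicate constant $r$ and all ground $\bar E\doteq\bar E'$.*

In particular, all terms of order at most two are extensional, so our problems begin at order three.

## 5 Extensionality of Programs with Function Symbols

Let $U$ be the set of ground terms built from a constant $0$ and a binary function symbol $\langle\cdot,\cdot\rangle$. We identify $U$ effectively with the natural numbers. By Kleene's normal form theorem there is a decidable relation $\mathit{edge}\subseteq U^4$ such that the sets

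$$K_i=\{t\in U:\text{there is no infinite sequence }0=u_0,u_1,\ldots\text{ with }\mathit{edge}(i,t,u_l,u_{l+1})\text{ for all }l\}$$

are exactly the $\Pi^1_1$ subsets of $U$. Moreover, an index for a section of a $\Pi^1_1$ relation can be computed from the parameter of the section.

Every recursively enumerable relation on $U$ is definable in the least model of a positive first-order program with no further function symbols (Andréka and Németi 1978). Fix such a program for `edge`, moving its head patterns into equalities so that it belongs to $\mathcal H$.

Put $\pi_1=o$ and $\pi_{j+1}=\iota\to o\to\pi_j\to o$, so that $\pi_j$ has order $j$. We abbreviate the terms $0$, $\langle0,Y\rangle$ and $\langle\langle0,0\rangle,N\rangle$ by `loop`, `tag Y` and `sub N`. No ground term has two of these forms.

**Definition 2.** Let $k\geq3$ and $a,b\in U$. The program $P_k(a,b)$ consists of the clauses for `edge` and those below. The types are $e_j:\pi_j$, $\;p_j,q_j:\iota\to\pi_j$, $\;s_j:\pi_j\to o$ and $w:o\to o$. All arguments of `wf` and `bad` have type $\iota$.

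```
wf I T S  ← ∼(bad I T S)
bad I T S ← edge I T S S', ∼(wf I T S')
w R ← ∼R
e_1 ← e_1

p_2 Y X R Q ← X ≈ sub N, wf a ⟨Y,N⟩ 0
q_2 Y X R Q ← X ≈ sub N, wf a ⟨Y,N⟩ 0, wf b ⟨Y,N⟩ 0
```

For $2\leq j\leq k-1$:

```
e_j X R Q   ← e_j X R Q
s_j Q       ← Q loop (s_j Q) e_{j-1}
p_j Y X R Q ← X ≈ tag Y
q_j Y X R Q ← X ≈ tag Y
p_j Y X R Q ← X ≈ loop, R
q_j Y X R Q ← X ≈ loop, ∼(w R)
```

For $3\leq j\leq k-1$:

```
p_j Y X R Q ← X ≈ sub N, Q (tag ⟨Y,N⟩) e_1 e_{j-2}, s_{j-1} Q
q_j Y X R Q ← X ≈ sub N, Q (tag ⟨Y,N⟩) e_1 e_{j-2}, s_{j-1} Q
```

The program has order $k$, which is the order of $s_{k-1}$. The argument `loop` reproduces the example of Section 2. The arguments `tag y` keep different pairs apart, and the arguments `sub n` operate the switch. To describe their effect, define conditions on elements of $U$ by

$$\varphi_1(t)\iff t\in K_a\setminus K_b,\qquad \varphi_{j+1}(y)\iff\forall n\ \neg\varphi_j(\langle y,n\rangle).$$

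**Lemma 3.** *In $P_k(a,b)$, for $2\leq j\leq k-1$ and $y\in U$, we have $p_j\,y\cong q_j\,y$ if and only if $\varphi_j(y)$. Moreover, $s_j$ is extensional if and only if $\forall y\ \neg\varphi_j(y)$.*

This lemma gives the lower bounds in both of the following results.

**Theorem 1.** *The set of extensional programs is $\Pi^0_2(\mathcal O)$-complete. So is the set of extensional programs of order three.*

**Theorem 2.** *Let $k\geq3$. Deciding whether a given predicate constant of order $k$ is extensional in a given program is $\Pi^0_{k-1}(\mathcal O)$-complete. Hardness holds for programs of order $k$.*

## 6 Extensionality of Function-Free Programs

A function-free program may have infinitely many ground terms, such as `w (w (s p))`. To decide extensionality we sort them into finitely many classes that respect application. The relations that the terms denote cannot serve as classes, since `p` and `q` have to be separated.

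We therefore pass each argument twice. The first copy is used when searching for unfounded sets. The second records what was established at earlier stages, and it is the one consulted by negation. This device comes from higher-order model checking, where the uses of an argument are labelled by priorities (Kobayashi and Ong 2009; Grellois and Melliès 2015; Salvati and Walukiewicz 2015). The explicit duplication of arguments appears in (Kobayashi et al. 2017). We give a direct construction, which also covers predicate variables that occur only in clause bodies.

Let $P$ be function-free. Let $D_\iota$ be its set of individual constants, ordered discretely, and let $\hat D_\iota=\{(c,c):c\in D_\iota\}$. For predicate types put

$$D_o=\mathbb B,\qquad \hat D_\pi=D_\pi\times D_\pi,\qquad D_{\rho\to\pi}=\{\text{monotone functions }\hat D_\rho\to D_\pi\}.$$

Under the pointwise order, each $D_\pi$ is a finite lattice. For a pair $a=(a_0,a_1)$ write $a^\downarrow=(a_1,a_1)$. Application of pairs is the monotone operation

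$$(d_0,d_1)\cdot a=\bigl(d_0(a),\,d_1(a^\downarrow)\bigr).$$

A *table* assigns an element of $D_\pi$ to each predicate constant of type $\pi$. Take tables $I,J$, a constant $r$, and pairs $\bar a$ for its formal parameters $\bar V$. Interpret each predicate constant $r'$ by $(I(r'),J(r'))$, each individual constant $c$ by $(c,c)$, and $\bar V$ by $\bar a$. Every atom $A$ of $\mathrm{Bod}(r)$ then evaluates to a pair $(g(A),h(A))$. Put

$$T^\#(I,J)(r)(\bar a)=\Phi_{r,\bar a}(g,h),$$

where the subscript $\bar a$ supplies the values of the parameters of type $\iota$. Then $T^\#(I,J)$ is a table, and it is monotone in $I$ and $J$.

Let $W^\#(J)$ be the greatest fixed point of $I\mapsto T^\#(I,J)$, and let $M^\#$ be the least fixed point of $W^\#$. When $I=J=M^\#$, each ground term $E$ evaluates to a pair with equal components. We denote this component by $M^\#(E)$.

**Lemma 4.** *For every function-free program and every ground atom $A$, we have $M^\#(A)=M(A)$.*

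Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPTIME consists of the problems decidable in time $\exp_k(n^{O(1)})$.

**Theorem 3.** *Extensionality of function-free programs is decidable. For every $k\geq3$ it is $k$-EXPTIME-complete for function-free programs of order at most $k$. The same holds for the extensionality of a given predicate constant in such a program.*

## 7 The Restrictions of Syntactic Criteria

By Theorem 1, no decidable condition singles out exactly the extensional programs. Neither does any Boolean combination of $\Pi^1_1$ conditions, since such a combination is recursive in $\mathcal O$.

This leaves a weaker possibility open. A decidable class might contain an *equivalent* of every extensional program, just as clocked Turing machines cover the undecidable class of polynomial-time machines. Our last result excludes this as well.

**Definition 3.** A program $P'$ *simulates* $P$ if the two have the same individual constants and function symbols, every predicate constant of $P$ occurs in $P'$, and their well-founded models agree on the ground atoms of $P$.

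The simulating program may have entirely different clauses, and auxiliary predicates of any order.

**Theorem 4.** *Let $\mathcal C$ be a class of extensional programs that is recursively enumerable in $\mathcal O$. Then some extensional program of order three is simulated by no member of $\mathcal C$.*

Thus stratification can be replaced by an exact test in the function-free case. With function symbols, every effective replacement loses some extensional program together with all its simulations.

Two limits of these results should be noted. The proof of Theorem 4 uses the requirement that no new individuals are introduced, and we do not know whether it can be dropped. Also, our lower bounds use undefined atoms, so they do not determine the complexity of extensionality among programs whose well-founded model is two-valued.

## Appendix A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Call two ground atoms *linked* if they equal $A\theta$ and $A\theta'$ for some $A,\theta,\theta'$ as in the statement. This relation is symmetric. It therefore suffices to prove, by induction on $\alpha$, that $M_\alpha(C)\subseteq M(C')$ for all linked $C,C'$. Assume this below $\alpha$, and define

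$$I(C')=M(C')\cup\bigcup\{M_\alpha(C):C\text{ is linked to }C'\}.$$

By (F2), it is enough to show $I\subseteq T(I,M)$. We have $M=T(M,M)\subseteq T(I,M)$. It remains to show $M_\alpha(A\theta)\subseteq T(I,M)(A\theta')$. Note that $\theta$ and $\theta'$ act identically on terms of type $\iota$, which contain only individual variables.

1. *$A$ starts with a variable $V$.* Its arguments have type $\iota$, and $\theta(V)\doteq\theta'(V)$. Hence $M_\alpha(A\theta)\subseteq M(A\theta)=M(A\theta')\subseteq T(I,M)(A\theta')$.

2. *$A=r\,\bar E$ for a constant $r$.* Let $\sigma=\{\bar V/\bar E\theta\}$ and $\sigma'=\{\bar V/\bar E\theta'\}$. These agree on parameters of type $\iota$. For every atom $C$ of $\mathrm{Bod}(r)$, the atoms $C\sigma$ and $C\sigma'$ are linked through $C\{\bar V/\bar E\}$. Thus $M_\alpha(C\sigma)\subseteq I(C\sigma')$ by definition, and $M_{<\alpha}(C\sigma)\subseteq M(C\sigma')$ by the induction hypothesis. The claim follows from (F1) and the monotonicity of $\Phi$. ∎

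**Proof of Lemma 2.** At orders zero and one, the two relations agree by definition. Let $E,E'$ have order two. Their arguments have order at most one and so are extensional, whence $E\cong E'$ implies $E\doteq E'$. Conversely, if $E\doteq E'$ and $\bar A\cong\bar A'$, then Lemma 1 gives the first equality in

$$M(E\,\bar A)=M(E\,\bar A')=M(E'\,\bar A').\tag{1}$$

Conditions 1 and 2 are equivalent because application preserves $\cong$.

Assume condition 1. Then (1) holds at every predicate type, its first equality now following from $E\cong E$. So $\doteq$ implies $\cong$, and condition 3 follows from $r\cong r$.

Assume condition 3. We prove by induction on types that $\cong$ and $\doteq$ coincide, which gives condition 1. By the induction hypothesis all arguments of $E$ are extensional, so $E\cong E'$ implies $E\doteq E'$. Conversely, let $E\doteq E'$ and $\bar A\cong\bar A'$. Then $\bar A\doteq\bar A'$. Write $E=r\,\bar C$ with $r$ a constant. Condition 3, applied to the tuples $\bar C\bar A\doteq\bar C\bar A'$, yields (1). ∎

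## Appendix B Proof of Lemma 3

We first compute $M$, using the equation $M=T(M,M)$ freely. The `edge` atoms depend only on a positive first-order program, so they have their intended classical values.

**Step 1.** *The atom $\mathit{wf}\ i\ t\ 0$ is true if $t\in K_i$, and is undefined otherwise.* This encoding of well-foundedness is standard (Van Gelder 1993; Schlipf 1995).

Fix $i$ and $t$. If no infinite path starts at $u$, well-founded induction shows that $\mathit{bad}\ i\ t\ u$ is false and $\mathit{wf}\ i\ t\ u$ is true.

A `wf` atom can become false only after a `bad` atom has become true. A `bad` atom can become true only after a `wf` atom has become false. So neither event occurs.

Now let an infinite path start at $u$ and continue with $u'$. Then $\mathit{wf}\ i\ t\ u$ can become true only after $\mathit{bad}\ i\ t\ u$ has become false. This in turn requires $\mathit{wf}\ i\ t\ u'$ to be true at an earlier stage. There is thus no first stage at which such a `wf` atom is true, and all of them remain undefined.

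**Step 2.** *For $2\leq j\leq k-1$, the ground terms of type $\pi_j$ are $e_j$ and the terms $p_j\,y$ and $q_j\,y$ with $y\in U$.* Indeed, the head of such a term must have $\iota,o,\pi_{j-1}$ as its last three argument types. Only $e_j$, $p_j$ and $q_j$ qualify.

For every $j\geq1$, all atoms headed by $e_j$ are false. Hence $e_j\cong e_j$.

**Step 3.** *The atoms $s_j\,e_j$ and $s_j\,(p_j\,y)$ are false, and $s_j\,(q_j\,y)$ is undefined.* The first claim is immediate. For the others we disregard ground clauses that contain a false equality.

Let $S=s_j\,(p_j\,y)$ and $H=p_j\,y\ \mathtt{loop}\ S\ e_{j-1}$. Their clauses amount to $S\leftarrow H$ and $H\leftarrow S$, so $\{S,H\}$ is unfounded.

With $q_j$ in place of $p_j$, the clauses amount to $S\leftarrow H$, $\;H\leftarrow{\sim}(w\,S)$ and $w\,S\leftarrow{\sim}S$. If these three atoms are undefined in $M_{<\alpha}$, then (F1) shows that $H$ and $w\,S$, and hence also $S$, are undefined in $M_\alpha$.

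**Step 4.** Let $c$ be $p$ or $q$. By Steps 1–3, the value of $c_j\,y\,X\,R\,Q$ is as follows.

| $X$ | Value |
|---|---|
| `loop` | $M(R)$ |
| `tag` $y'$ | *true* if $y'=y$, otherwise *false* |
| `sub` $n$, with $j=2$ and $c=p$ | *true* if $\langle y,n\rangle\in K_a$, otherwise *undef* |
| `sub` $n$, with $j=2$ and $c=q$ | *true* if $\langle y,n\rangle\in K_a\cap K_b$, otherwise *undef* |
| `sub` $n$, with $j\geq3$ | *undef* if $Q=q_{j-1}\langle y,n\rangle$, otherwise *false* |
| any other term | *false* |

Suppose that $Q\cong Q'$ at type $\pi_j$. Since $e_1$ and $e_{j-1}$ are extensional, $Q$ and $Q'$ agree on all tuples $(\mathtt{tag}\ y,e_1,e_{j-1})$. By Step 2 and the table,

$$Q=Q'\quad\text{or}\quad\{Q,Q'\}=\{p_j\,y,\ q_j\,y\}\text{ for some }y.\tag{2}$$

**Step 5.** We prove the first assertion by induction on $j$. By the table, only the arguments `sub` $n$ can prevent $p_j\,y\cong q_j\,y$.

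For $j=2$, the argument `sub` $n$ does so exactly when $\langle y,n\rangle\in K_a\setminus K_b$.

For $j\geq3$, it does so exactly when there are $Q\cong Q'$ of which precisely one is $q_{j-1}\langle y,n\rangle$. By (2) and symmetry, this means $p_{j-1}\langle y,n\rangle\cong q_{j-1}\langle y,n\rangle$. By the induction hypothesis, that is equivalent to $\varphi_{j-1}(\langle y,n\rangle)$.

In both cases, $p_j\,y\cong q_j\,y$ is equivalent to $\varphi_j(y)$. Finally, by (2) and Step 3, $s_j$ fails to be extensional exactly when $p_j\,y\cong q_j\,y$ for some $y$. ∎

## Appendix C Proofs of Theorems 1 and 2

We use the following normal form.

**Lemma 5.** *If a relation $S$ on $U$ is recursively enumerable in $\mathcal O$, then there are $\Pi^1_1$ relations $A,B$ such that $S(\bar z)\iff\exists u\,(A(\bar z,u)\wedge\neg B(\bar z,u))$.*

*Proof.* Fix an oracle machine that accepts $S$. Let $A(\bar z,u)$ say that $u$ codes an accepting run on $\bar z$, with guessed oracle answers, in which every query answered positively belongs to $\mathcal O$. Let $B(\bar z,u)$ say that $u$ codes a run in which some query answered negatively belongs to $\mathcal O$. Both relations are $\Pi^1_1$, since this class is closed under number quantification. ∎

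**Upper bounds.** Since $M$ is uniformly recursive in $\mathcal O$, the relation $\doteq$ is $\Pi^0_1(\mathcal O)$, uniformly in the program and the type. Condition 3 of Lemma 2 is therefore $\Pi^0_2(\mathcal O)$. This is the upper bound of Theorem 1.

By Lemma 2, $\cong$ is $\Pi^0_1(\mathcal O)$ at orders up to two. Let $k\geq3$, and suppose that $\cong$ is $\Pi^0_{k-2}(\mathcal O)$ at orders below $k$. At order $k$, the statement $E\cong E'$ reads

$$\forall\bar A\,\forall\bar A'\ \bigl(\bar A\not\cong\bar A'\ \vee\ M(E\,\bar A)=M(E'\,\bar A')\bigr),$$

which is $\Pi^0_{k-1}(\mathcal O)$. This is the upper bound of Theorem 2.

**Lower bounds.** Let $L$ be a $\Pi^0_{k-1}(\mathcal O)$ set. Write its definition as

$$x\in L\iff\forall y_1\neg\,\forall y_2\neg\cdots\forall y_{k-2}\neg\ \psi(x,y_1,\ldots,y_{k-2}),$$

where $\psi$ is $\Pi^0_1(\mathcal O)$. Apply Lemma 5 to $\neg\psi$, calling the new variable $y_{k-1}$. Code tuples by nested pairs, and take the sections of $A$ and $B$ at $x$. This gives indices $a,b$, computable from $x$, such that

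$$x\in L\iff\forall y_1\neg\cdots\forall y_{k-1}\neg\ \bigl[\langle\cdots\langle y_1,y_2\rangle,\ldots,y_{k-1}\rangle\in K_a\setminus K_b\bigr].$$

The right-hand side is $\forall y\,\neg\varphi_{k-1}(y)$. By Lemma 3, it holds exactly when $s_{k-1}$ is extensional in $P_k(a,b)$. This proves Theorem 2.

For $k=3$, every predicate constant other than $s_2$ has order at most two. By Lemma 2, $P_3(a,b)$ is therefore extensional exactly when $s_2$ is. This proves Theorem 1. ∎

## Appendix D Proof of Lemma 4

Both inclusions use an indexed logical relation, in the style of (Appel and McAllester 2001). We first describe what the two arguments have in common.

Take a linearly ordered set of indices. Suppose that each index $u$ comes with a set $G(u)$ of indices, and with a relation $R_u$ between ground atoms and $\mathbb B$, such that:

- $G(v)\subseteq G(u)$ whenever $v\leq u$ or $v\in G(u)$;
- $R_u\subseteq R_v$ whenever $v\leq u$.

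We extend $R_u$ to a relation between ground terms of type $\rho$ and $D_\rho$, and simultaneously define a relation $\hat R_u$ for $\hat D_\rho$. At type $\iota$, $R_u$ is identity. Further:

- $E\mathrel{\hat R_u}(a_0,a_1)$ if $E\mathrel{R_u}a_0$, and $E\mathrel{R_v}a_1$ for all $v\in G(u)$;
- at type $\rho\to\pi$, $E\mathrel{R_u}d$ if $(E\,A)\mathrel{R_v}d(a)$ whenever $v\leq u$ and $A\mathrel{\hat R_v}a$.

At every type, both relations persist when the index decreases. Consequently, for a predicate constant $r$,

$$r\mathrel{R_u}d\iff (r\,\bar E)\mathrel{R_v}d(\bar a)\ \text{ for all }v\leq u\text{ and all full tuples }\bar E\mathrel{\hat R_v}\bar a.\tag{3}$$

Moreover, *application preserves $\hat R_u$*. To see this, let $E\mathrel{\hat R_u}d$ and $A\mathrel{\hat R_u}a$. Then $(E\,A)\mathrel{R_u}d_0(a)$. For $v\in G(u)$ we have $E\mathrel{R_v}d_1$, and also $A\mathrel{\hat R_v}a^\downarrow$ because $G(v)\subseteq G(u)$. Hence $(E\,A)\mathrel{R_v}d_1(a^\downarrow)$, as required.

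Now suppose that $r'\mathrel{\hat R_u}(I(r'),J(r'))$ for all predicate constants $r'$, and that $\bar E\mathrel{\hat R_u}\bar a$. Put $\theta=\{\bar V/\bar E\}$, and let $g,h$ be as in the definition of $T^\#(I,J)(r)(\bar a)$. Then $\theta$ and $\bar a$ agree on individuals, and induction on terms gives

$$A\theta\mathrel{\hat R_u}(g(A),h(A))\quad\text{for every atom }A\text{ of }\mathrm{Bod}(r).\tag{4}$$

**Step 1: $M(A)\subseteq M^\#(A)$.** The indices are the ordinals up to one at which the stages reach $M$. Let $G(\alpha)=\{\beta:\beta<\alpha\}$, and let $A\mathrel{R_\alpha}x$ mean $M_\alpha(A)\subseteq x$. We prove by induction on $\alpha$ that $r\mathrel{R_\alpha}M^\#(r)$ for all $r$.

Put $I_0=\top$ and $I_{n+1}=T^\#(I_n,M^\#)$. Since there are finitely many tables, this sequence reaches $W^\#(M^\#)=M^\#$. It thus suffices to show $r\mathrel{R_\alpha}I_n(r)$ for all $r$, by a second induction on $n$. For $n=0$ this follows from (3).

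Assume it for $n$, and let $\beta\leq\alpha$ and $\bar E\mathrel{\hat R_\beta}\bar a$. The two induction hypotheses give $r'\mathrel{\hat R_\beta}(I_n(r'),M^\#(r'))$ for all $r'$. By (4), $M_\beta(A\theta)\subseteq g(A)$ and $M_{<\beta}(A\theta)\subseteq h(A)$ for all atoms $A$ of $\mathrm{Bod}(r)$. By (F1) and monotonicity,

$$M_\beta(r\,\bar E)\subseteq\Phi_{r,\theta}(g,h)=I_{n+1}(r)(\bar a).$$

By (3), both inductions are complete. Each constant $r$ is now $\hat R_\alpha$-related to $(M^\#(r),M^\#(r))$. Since application preserves $\hat R_\alpha$, we get $M_\alpha(A)\subseteq M^\#(A)$ for all ground atoms $A$ and all $\alpha$.

**Step 2: $M^\#(A)\subseteq M(A)$.** The indices are the natural numbers. Let $G(n)=\mathbb N$, and let $A\mathrel{R_n}x$ mean $x\subseteq N_n(A)$. Put $J_0=\bot$ and $J_{i+1}=W^\#(J_i)$. This sequence reaches $M^\#$. We prove by induction on $i$ that $r\mathrel{R_n}J_i(r)$ for all $r$ and $n$. For $i=0$ this follows from (3).

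Assume it for $i$, and write $I=J_{i+1}$, so that $I=T^\#(I,J_i)$. We show $r\mathrel{R_n}I(r)$ for all $r$ by a second induction on $n$. The case $n=0$ holds because $N_0=\top$.

To pass to $n+1$, only the index $v=n+1$ in (3) needs attention. Let $\bar E\mathrel{\hat R_{n+1}}\bar a$. Then $\bar E\mathrel{\hat R_n}\bar a$, and the induction hypotheses give $r'\mathrel{\hat R_n}(I(r'),J_i(r'))$ for all $r'$. By (4) and (F3), $g(A)\subseteq N_n(A\theta)$ and $h(A)\subseteq M(A\theta)$. Therefore

$$I(r)(\bar a)=\Phi_{r,\theta}(g,h)\subseteq T(N_n,M)(r\,\bar E)=N_{n+1}(r\,\bar E).$$

This completes both inductions. As in Step 1, we conclude that $M^\#(A)\subseteq N_n(A)$ for all ground atoms $A$ and all $n$. The claim follows by (F3). ∎

## Appendix E Proof of Theorem 3

**Upper bound.** Let $S_\rho$ be the set of values $M^\#(E)$ of the ground terms $E$ of type $\rho$. By construction,

$$M^\#(E\,A)=M^\#(E)\bigl(M^\#(A),M^\#(A)\bigr),$$

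so these sets carry an application operation. Define $\cong^\#$ on them as in Definition 1, with equality at types $\iota$ and $o$, and with arguments ranging over the sets $S_\rho$. By Lemma 4 and induction on types, $E\cong E'$ holds exactly when $M^\#(E)\cong^\#M^\#(E')$. By Lemma 2, both problems thus reduce to testing $M^\#(r)\cong^\#M^\#(r)$ for constants $r$.

Let $P$ have length $n$ and order at most $k$. Call a quantity *small* if it is bounded by $\exp_k(n^{O(1)})$. A product of polynomially many quantities with a common small bound is small. Only the types occurring in $P$ and their component types matter.

By induction on $j\geq1$, a type of order $j$ has at most $\exp_j(n^{O(1)})$ argument tuples, and its domain has at most $\exp_{j+1}(n^{O(1)})$ elements. So the domains of order below $k$ can be listed in small time, and tables have small size. Strict chains of tables therefore have small length, and $M^\#$ is obtained with a small number of evaluations of $T^\#$.

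To evaluate $T^\#(I,J)$, first compute the pairs denoted by ground terms. This is done by closing the values of the constants under application. Each such pair of predicate type results from applying a constant to arguments of order below $k$, so their number is small. Then let the variables of each clause, other than its formal parameters, range over these pairs. This produces exactly the body values that arise from $\mathrm{Bod}(r)$, and it takes small time.

The same closure with $I=J=M^\#$ gives the sets $S_\rho$, and $\cong^\#$ is computed from them in small time. The algorithm is the same for every $k$, which also proves decidability.

**Lower bound.** Fix $k\geq3$ and a deterministic one-tape machine running in time $\exp_k(n^{O(1)})$. Assume that it never moves left of its starting cell, and that it repeats its halting configuration forever. Given an input $z$, we build a positive program in which an atom `acc` is true exactly when $z$ is accepted. The counting technique is that of (Jones 2001; Charalambidis et al. 2019).

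*Numbers.* The individual constants are `0` and `1`. Choose $m$, polynomial in $|z|$, such that $\exp_k(m)$ exceeds twice the running time plus $|z|+3$. Put $b_j=\exp_{j+1}(m)$.

At level 0, a tuple of $m$ bits represents a number below $b_0$. Let $\tau_0$ stand for $m$ arguments of type $\iota$, and put $\tau_{j+1}=\tau_j\to\iota\to o$. A term $F:\tau_{j+1}$ *represents* $x<b_{j+1}$ if, for every representative $X$ of a number $i<b_j$, the atom $F\,X\,B$ is true exactly when $B$ is bit $i$ of $x$.

At level 0, `max_0` is the tuple of ones. The tests `zero_0` and `pos_0` are defined by one and by $m$ clauses of equalities, respectively. The predecessor relation `prev` has $m$ clauses, one for each position of the lowest 1. A clause that mentions `pred_0 X` is read with fresh variables `Y` in its place, and with the additional atom `prev X Y`. Two further clauses define `flip B C` to hold for distinct bits. For $0\leq j\leq k-2$, add:

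```
max_{j+1} X B    ← B ≈ 1
none_j F X       ← zero_j X
none_j F X       ← pos_j X, F (pred_j X) 0, none_j F (pred_j X)
some_j F X       ← pos_j X, F (pred_j X) 1
some_j F X       ← pos_j X, some_j F (pred_j X)
zero_{j+1} F     ← F max_j 0, none_j F max_j
pos_{j+1} F      ← F max_j 1
pos_{j+1} F      ← some_j F max_j
pred_{j+1} F X B ← some_j F X, F X B
pred_{j+1} F X B ← none_j F X, F X C, flip B C
```

We claim that `max_j` represents $b_j-1$, that `zero_j` and `pos_j` test representatives correctly, and that `pred_j` decrements representatives of positive numbers. This holds at level 0. Assume it at level $j$. Induction on the number represented by `X` shows that `none_j F X` holds exactly when all bits of `F` below that position are 0, and that `some_j F X` holds exactly in the opposite case. The claim follows at level $j+1$, because decrementing flips a bit exactly when all lower bits are 0.

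*The computation.* Let $c_t(i)$ be the content of cell $i\in\mathbb Z$ at time $t$, including the state if the head is there. The input starts at cell 0. Put $\gamma(t,x)=c_t(x-t-2)$. Then $\gamma(t,0)$ and $\gamma(t,1)$ are blank, and the local transition rule $\delta$ of the machine gives

$$\gamma(t+1,x)=\delta\bigl(\gamma(t,x-2),\gamma(t,x-1),\gamma(t,x)\bigr).$$

The machine accepts exactly when $\gamma(t,x)$ contains the accepting state for some $t,x<b_{k-1}$.

We work at level $k-1$ and omit that subscript. Let `X ≥ i` abbreviate the atoms `pos (pred^l X)` for $0\leq l<i$. Let `X = i` abbreviate these atoms together with `zero (pred^i X)`. Add the following clauses, for all cell contents $\sigma_1,\sigma_2,\sigma_3$:

```
cell_blank T X  ← X = 0
cell_blank T X  ← X = 1
cell_γ(0,i) T X ← zero T, X = i               (2 ≤ i ≤ |z|+2)
cell_blank T X  ← zero T, X ≥ |z|+3
cell_δ(σ1,σ2,σ3) T X ← pos T, X ≥ 2,
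                       cell_σ1 (pred T) (pred (pred X)),
                       cell_σ2 (pred T) (pred X),
                       cell_σ3 (pred T) X
find T X ← cell_σ T X                         (σ accepting)
find T X ← pos T, find (pred T) X
find T X ← pos X, find T (pred X)
acc ← find max max
```

By induction on $t$, the predicate `cell_σ` holds of representatives of $t$ and $x$ exactly when $\gamma(t,x)=\sigma$. Hence `acc` is true exactly when $z$ is accepted. The program has order $k$ and is constructed in polynomial time.

*The switch.* Finally, add these clauses of order at most three:

```
s Q ← Q (s Q)
p R ← R
q R ← acc, ∼(w R)
w R ← acc, ∼R
```

In the positive program constructed earlier, every predicate variable is a formal parameter. Its ground atoms therefore still depend only on one another, and they keep their values.

If $z$ is accepted, then $M(\mathtt p\,R)=M(\mathtt q\,R)=M(R)$ for every ground atom $R$, so $\mathtt p\cong\mathtt q$. As in Step 3 of Appendix B, `s p` is false and `s q` is undefined. Thus neither `s` nor the program is extensional.

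If $z$ is rejected, then `acc` is false at every stage $M_\alpha$. This is because the atoms outside the least model of the positive program form an unfounded set. Deleting the two negative literals therefore changes no stage. The resulting program has the same ground terms and is positive, hence stratified. Stratified programs are extensional (Rondogiannis and Symeonidou 2017, Theorem 2), so both `s` and our program are extensional.

Since $k$-EXPTIME is closed under complement, both problems are $k$-EXPTIME-hard. ∎

## Appendix F Proof of Theorem 4

We may assume that $\mathcal C$ is nonempty. Let $(C_y)_{y\in U}$ be an enumeration of it that is recursive in $\mathcal O$. We define a function $g:U\to U$ by the following procedure with oracle $\mathcal O$.

Given $y$, check that the individual constants and function symbols of $C_y$ are exactly $0$ and $\langle\cdot,\cdot\rangle$. Check also that $C_y$ contains $p_2,q_2,s_2$ with the types of Definition 2, and that it gives different values to $s_2\,(p_2\,y)$ and $s_2\,(q_2\,y)$. If a check fails, put $g(y)=0$.

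Otherwise, search for ground terms $X,R,Q$ of $C_y$ such that $p_2\,y\,X\,R\,Q$ and $q_2\,y\,X\,R\,Q$ have different values in $C_y$, and put $g(y)=X$. Since $C_y$ is extensional, condition 3 of Lemma 2 guarantees that the search succeeds. Thus $g$ is total and recursive in $\mathcal O$.

Apply Lemma 5 to the graph of $g$. We obtain indices $a,b$ such that $K_a$ contains only terms of the form $\langle y,\langle x,u\rangle\rangle$, and

$$g(y)=x\iff\exists u\ \ \langle y,\langle x,u\rangle\rangle\in K_a\setminus K_b.$$

Let $P=P_3(a,b)$. Since $g$ is total, $\varphi_2(y)$ fails for every $y$. By Lemma 3, $s_2$ is extensional, and by Lemma 2 so is $P$.

Suppose that $C_y$ simulates $P$. By Step 3 of Appendix B, all checks succeed for this $y$. So the search finds terms $X=g(y)$, $R$ and $Q$ on which $p_2\,y$ and $q_2\,y$ disagree in $C_y$.

The terms $R$ and $Q$ are atoms, possibly containing auxiliary predicates. However, the atoms $e_1$, $\;w\,e_1$ and $s_2\,(q_2\,y)$ of $P$ take all three truth values, in $P$ and hence in $C_y$. By Lemma 1, applied to $C_y$, we can replace $R$ and $Q$ by atoms of $P$ and keep the disagreement. It is then a disagreement in $P$ itself.

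By the table in Appendix B, $g(y)=\mathtt{sub}\ n$ for some $n$ with $\langle y,n\rangle\in K_a\setminus K_b$. By the choice of $a$ and $b$, we have $n=\langle g(y),u\rangle$ for some $u$. So $g(y)$ is a proper subterm of itself, a contradiction. ∎
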